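# The Critical Stepsize of SGD for the Smoothed Cross-entropy Loss Is Logarithmic in the Inverse Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

With one-hot labels and separable data, Stochastic Gradient Descent (SGD) on the cross-entropy loss stabilizes in polynomial time for every stepsize. We determine what happens when the labels are smoothed by $\varepsilon$, so that the interpolating solution is finite and has sharpness of order $\varepsilon$. Linear stability then allows stepsizes of order $1/\varepsilon$, and we prove that SGD converges almost surely in this whole range. However, convergence in polynomial time has an exponentially smaller threshold. For single-sample SGD it is $(1+o(1))\ln(1/\varepsilon)$ in the worst case, and $(8+o(1))\ln(1/\varepsilon)$ on a random isotropic dataset. Above the threshold, mistakes generate gradient noise, and this noise generates new mistakes. The training error then stays positive for $e^{\Omega(\sqrt d)}$ iterations in dimension $d$, although the loss is convex, the data are separable and the noise vanishes at the solution. Full-batch gradient descent stabilizes in polynomial time up to stepsizes of order $\varepsilon^{-1/2}$. We also prove exponential lower bounds for overparameterized linear models, and for arbitrary networks combined with a linear readout of irrelevant features.

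## 1 Introduction

Neural networks are often trained with stepsizes for which the descent lemma gives no guarantee (Cohen et al., 2021). For classification with one-hot labels, there is now a detailed account of why this can succeed. On separable data, large-stepsize Gradient Descent (GD) oscillates for a while and then becomes stable (Wu et al., 2024).

Emmanouilidis et al. (2026a) extended this account to SGD through a stochastic Lyapunov criterion. They showed that, for every stepsize, the iterates reach a stable set in polynomial time. Emmanouilidis et al. (2026b) proved that the iterates eventually stay there with high probability. The mechanism is that curvature and gradient noise both shrink with the loss.

The first of these papers asks which notion of stability is the right one for SGD on this loss. The usual answer is *linear stability*, which compares the stepsize with the curvature at the solution (Wu et al., 2018; Chemnitz and Engel, 2025). One-hot labels cannot test this answer. Their solution lies at infinity and has zero curvature, so the predicted threshold is infinite.

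Label smoothing (Szegedy et al., 2016) does allow a test. Moving mass $\varepsilon$ to the wrong classes makes the solution finite and gives each example sharpness of order $\varepsilon$. If the model interpolates, the noise still vanishes at the solution. We therefore ask:

*Up to which stepsize does SGD actually stabilize, and does the curvature at the solution predict it?*

We show that, as the stepsize grows, single-sample SGD passes through three regimes:

1. A *stable regime*, $\eta\le\ln(1/\varepsilon)$, with convergence in polynomial time.
2. A *metastable regime*, extending to $\eta_{\rm lin}\asymp1/\varepsilon$, where convergence is certain but can take superpolynomial time.
3. An *unstable regime*, $\eta>\eta_{\rm lin}$, where convergence fails in general.

Our contributions are the following.

⋆ We give a global stochastic Lyapunov function for stepsizes up to $\ln(1/\varepsilon)$, for every interpolable dataset and any number of classes (Theorem 2.2). Full-batch GD tolerates exponentially larger stepsizes (Proposition 2.3).

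⋆ We prove that linear stability of the individual examples implies almost sure convergence from every initialization (Theorem 2.4).

⋆ We locate the transition to superpolynomial time, including its leading constant, on random isotropic data (Theorem 2.5) and in the worst case (Theorem 2.6). Both results use zero initialization and need only $O(d)$ training examples.

⋆ We show that metastability also occurs with linearly independent inputs (Theorem 2.7), and with an arbitrary network acting on the informative features (Theorem 3.1).

## 2 SGD for the Smoothed Cross-entropy Loss

Consider $n$ examples with inputs $x_i\in\mathbb R^d$, $\|x_i\|\le1$, and labels $y_i\in[K]$. The target $q_i$ puts mass $1-\varepsilon$ on $y_i$ and $\varepsilon/(K-1)$ on each other class. For $W\in\mathbb R^{K\times d}$, let $p_i(W)=\mathrm{softmax}(Wx_i)$. Up to an additive constant, the cross-entropy loss is
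$$L(W)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(q_i\,\|\,p_i(W)\big).$$
With a minibatch $\mathcal B_t$ of $b$ independent uniform indices, the update is
$$W_{t+1}=W_t-\eta g_t,\qquad g_t=\frac1b\sum_{i\in\mathcal B_t}\big(p_i(W_t)-q_i\big)x_i^\top.\tag{SGD}$$
Matrix norms are Frobenius norms unless marked otherwise, and $\mathcal F_t$ is the history before step $t$.

### 2.1 Blanket Assumptions

Throughout, $0<\varepsilon\le0.15$ and $\Lambda:=\ln(1/\varepsilon)$.

**Assumption 2.1 (Interpolation).** There is a $W_*$ with $p_i(W_*)=q_i$ for all $i$.

This holds for linearly independent inputs, and it implies separability. Let $\mathcal V$ be the space of matrices whose rows sum to zero and lie in the span of the inputs. The component of $W$ orthogonal to $\mathcal V$ never changes and does not affect the loss. We therefore take $W_0,W_*\in\mathcal V$, which makes $W_*$ unique.

Let $\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest positive eigenvalues of $\Sigma=\frac1n\sum_ix_ix_i^\top$. The *effective stepsize* is
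$$\bar\eta=\eta\Big(\frac1b+\Big(1-\frac1b\Big)\lambda_{\max}\Big).$$

### 2.2 Convergence Guarantees

Arguments based on smoothness require $\bar\eta=O(1)$. Our first result gains a factor of order $\Lambda$.

**Theorem 2.2 (Stable regime).** Let Assumption 2.1 hold, let $\bar\eta\le\Lambda$, and set $D_t=\|W_t-W_*\|^2$. Then
$$\mathbb E[D_{t+1}\mid\mathcal F_t]\le D_t-2\eta L(W_t).$$
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$D_t\le\frac{D_0}{\delta}\exp\left(-\frac{\eta\varepsilon\lambda_{\min}\,t}{K(1+\sqrt{D_0/\delta})}\right)\qquad\text{for all }t\ge0.$$

For larger stepsizes, the comparator argument used for one-hot labels leaves a residual loss of order $\eta\varepsilon$. GD removes this residual over a wide range of stepsizes.

**Proposition 2.3.** Let Assumption 2.1 hold, and put $U=(1+\eta/m_*)W_*$, where $m_*=\ln\frac{(K-1)(1-\varepsilon)}{\varepsilon}$.

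1. For every $\eta$, $b$ and $T$,
$$\frac1T\sum_{t<T}\mathbb EL(W_t)\le2\eta\varepsilon+\frac{\|W_0-U\|^2}{2\eta T}.$$
2. For full-batch GD with $\eta\le1/(5\sqrt\varepsilon)$, there is a time $t_0\le\|W_0-U\|^2/(2\eta^2\varepsilon)$ after which the loss is nonincreasing and
$$L(W_t)\le\frac{\|W_{t_0}-W_*\|^2}{2\eta(t-t_0)}.$$

### 2.3 Linear Stability and Eventual Stabilization

At $W_*$, the Hessian of example $i$ has largest eigenvalue $\frac K{K-1}\varepsilon(1-\varepsilon)\|x_i\|^2$. Hence every minibatch is linearly stable when
$$\eta<\eta_{\rm lin}:=\frac{2(K-1)}{K\varepsilon(1-\varepsilon)}.$$
Given unlimited time, this local condition is sufficient.

**Theorem 2.4 (Eventual stabilization).** Let Assumption 2.1 hold.

1. If $\eta<\eta_{\rm lin}$, then SGD never leaves a sufficiently small ball around $W_*$ after entering it. Moreover, $W_t\to W_*$ almost surely for every $W_0$ and every $b$.
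2. Let $K=2$, $b=1$ and $\|x_i\|=1$ for all $i$. If $\eta>\eta_{\rm lin}$, then for almost every $W_0\in\mathcal V$ the iterates do not converge to $W_*$.

### 2.4 The Metastable Regime

We now study how long stabilization takes. Let $K=2$, with labels written as $\pm1$. The *isotropic dataset* has arbitrary fixed labels and inputs
$$x_i=(y_i,\xi_i)/\sqrt d,$$
where the $\xi_i$ are independent and uniform on the sphere of radius $\sqrt{d-1}$ in $\mathbb R^{d-1}$. One coordinate reveals the label and the others are irrelevant. The inputs have unit norm, and Assumption 2.1 holds.

**Theorem 2.5 (Sharp threshold on isotropic data).** Fix $\rho\in(0,1)$, and let $\varepsilon$ be small enough depending only on $\rho$. For every $\eta$ and $b$, there are $C,c>0$, independent of $n$ and $d$, with the following property. If $d\ge C$ and $n\ge Cd$, then with probability at least $1-e^{-d}$ over the dataset, SGD from $W_0=0$ behaves as follows.

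1. **Fast stabilization.** If $\eta/b\le(8-\rho)\Lambda$, then with probability at least $0.99$ we have $L(W_t)\le Ce^{-ct/d}$ for all $t$.
2. **Metastability.** If $\eta/b\ge(8+\rho)\Lambda$, then with probability at least $1-e^{-c\sqrt d}$ the training error is at least $c$ at every time $t\in[Cd,e^{c\sqrt d}]$. Its average over any $Cd$ or more consecutive such times is at least $\varepsilon/3$.

With one-hot labels, this dataset has margin of order $d^{-1/2}$, so every fixed stepsize stabilizes in time polynomial in $n$ and $d$. With smoothing, Theorem 2.4 still guarantees eventual convergence for $\eta<\eta_{\rm lin}$.

The sharpness along the trajectory gives no warning of the delay, since $\eta\|\nabla^2L(W)\|_{\rm op}=O(\eta/d)$ at every $W$. What goes wrong is the way SGD matches the target probability $\varepsilon$. It matches it only on average, by misclassifying a small fraction of the examples. Correcting these mistakes injects enough noise to misclassify others.

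Making the irrelevant features rare lowers the threshold to that of Theorem 2.2.

**Theorem 2.6 (Sharp worst-case threshold).** Fix $\rho\in(0,1)$, let $\varepsilon$ be small enough depending only on $\rho$, and let $\eta/b\ge(1+\rho)\Lambda$. There are $C,c>0$ such that, for each $d\ge C$, some binary dataset satisfying Assumption 2.1 has
$$n\le Cd,\qquad \|W_*\|^2\le Cd,\qquad c/d\le\lambda_{\min}\le\lambda_{\max}\le2\lambda_{\min}\le C/d,$$
and the following property. With probability at least $1-e^{-c\sqrt d}$, SGD from $W_0=0$ has training error at least $c$ at every $t\in[Cd,e^{c\sqrt d}]$.

On these datasets $\bar\eta\to\eta/b$ as $d\to\infty$. Theorems 2.2 and 2.6 therefore show, for each fixed batch size, that the critical effective stepsize for polynomial-time convergence is $(1+o(1))\ln(1/\varepsilon)$.

Both constructions have more examples than parameters. Metastability does not require this.

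**Theorem 2.7 (Linearly independent inputs).** There are absolute constants $C,c>0$ such that the following holds for $K=2$, $b=1$ and $C\Lambda\le\eta\le1/(2\varepsilon)$. There are $n=\lceil100/\varepsilon\rceil$ unit inputs, with Gram eigenvalues in $[3/4,5/4]$, and an initialization for which, with probability at least $1-e^{-cn}$, some example is misclassified at every $t\le e^{cn}$.

## 3 Metastability with Neural Networks

The feedback between mistakes and noise acts on the weights of the irrelevant features. We show that it persists however the informative features are processed.

Let $K=2$. At each step, draw $b$ fresh triples $(x,y,\xi)$, where $(x,y)$ has any distribution and $\xi\sim\mathcal N(0,I_d)$ is independent of it. The logits are
$$f_t(x)+V_t\,\xi/\sqrt d.$$
The matrix $V_t\in\mathbb R^{2\times d}$ is trained by SGD with stepsize $\eta$. The function $f_t$ may depend on the past in any way, so it can be a network of any depth trained by any optimizer. Let $R_t=\|V_{t,1}-V_{t,2}\|^2/d$, the variance that $\xi$ adds to the difference of the two logits.

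**Theorem 3.1.** Suppose that $\eta/b\ge80\Lambda$ and that the initial variance is at least $30\Lambda$. There are $C,c>0$, depending only on $\varepsilon,\eta,b$, such that the following holds for $d\ge C$. With probability at least $1-e^{-cd}$, at every $t\le e^{cd}$ we have $R_t\ge16\Lambda$, and the population loss $\mathbb E\,\mathrm{KL}(q\|p_t)$ is at least $\varepsilon^2$.

## 4 Conclusion

For the smoothed cross-entropy loss, linear stability guarantees that SGD converges eventually. Convergence in polynomial time is governed by a global drift condition, whose threshold is logarithmic in the inverse sharpness. Between the two thresholds, gradient noise can sustain itself.

Our upper bounds hold for all $K$, while the lower bounds are proved for $K=2$. The constants $1$ and $8$ are asymptotic as $\varepsilon\to0$, and we do not claim that the exponent $\sqrt d$ is optimal. The threshold for random data with $d\ge n$ remains open, as does the exact threshold of GD.

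---

# Supplemental Material

## A Additional Related Work

**Large stepsizes in classification.** Proposition 2.3 adapts the split comparator of Wu et al. (2024), which Emmanouilidis et al. (2026a) applied to multiclass SGD. Sharper transition times for GD with one-hot labels are due to Crawshaw and Liu (2026), Gong and Li (2026) and Wen et al. (2026). Liu et al. (2026) observe that smoothing prevents the Hessian from vanishing.

The closest negative result is by Meng et al. (2024), who construct stable cycles of GD on non-separable data below the linear stability threshold. Our data are separable, and on the datasets of Theorems 2.5 and 2.6, GD with the same stepsize converges monotonically.

**Stability of SGD.** Wu et al. (2018), Mulayoff and Michaeli (2024) and Chemnitz and Engel (2025) study stability near a solution. Gess and Heydecker (2026) analyze spikes through large deviations. The dependence of $\bar\eta$ on the batch size is familiar from Ma et al. (2018).

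Combining local stability, recurrence and accessibility is a known route to global convergence in random dynamical systems (Benaïm and Strickler, 2019). The one-dimensional map in Lemma B.3 also arises for multiplicative weights in congestion games (Chotibut et al., 2020).

**High-dimensional limits.** Reducing online SGD to an ODE for a few statistics goes back to Biehl and Schwarze (1995) and Saad and Solla (1995), who also studied critical learning rates. Rigorous general theories are given by Ben Arous et al. (2022) and Collins-Woodfin et al. (2024). We use this reduction uniformly over the weights, which allows a finite sample to be reused for superpolynomially many steps.

## B Proofs for General Datasets

### B.1 Preparatory Lemmas

**Lemma B.1.** Every probability vector $p$ satisfies $\Lambda\|p-q_i\|^2\le2\,\mathrm{KL}(p\|q_i)$.

*Proof.* We use the refined Pinsker inequality of Ordentlich and Weinberger (2005). For $a\in[0,1]$ and $r\in(0,1/2)$, the binary divergence satisfies
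$$\mathrm{kl}(a\|r)\ge\varphi(r)(a-r)^2,\qquad\varphi(r)=\frac{\ln((1-r)/r)}{1-2r}.$$
The function $\varphi$ is decreasing. Also $\varphi(\varepsilon)\ge\Lambda$, because $2\varepsilon\Lambda\ge-\ln(1-\varepsilon)$.

Let $\Delta$ be the total variation distance between $p$ and $q_i$. It is attained on a set of classes that excludes $y_i$, and this set has $q_i$-mass at most $\varepsilon$. Data processing gives $\mathrm{KL}(p\|q_i)\ge\Lambda\Delta^2$. Finally, $\|p-q_i\|^2\le2\Delta^2$. ∎

**Lemma B.2.** For $W\in\mathcal V$,
$$L(W)\ge\frac{\varepsilon\lambda_{\min}}{2K}\cdot\frac{\|W-W_*\|^2}{1+\|W-W_*\|}.$$

*Proof.* Let $u=(W-W_*)x_i$, whose entries sum to zero. Put $\omega=\max_ku_k-\min_ku_k$ and $\psi(t)=\ln\sum_kq_{ik}e^{tu_k}$. Then $\psi''(0)\ge(\varepsilon/K)\|u\|^2$ and $|\psi'''|\le\omega\psi''$. Hence
$$\mathrm{KL}(q_i\|p_i)=\int_0^1(1-t)\psi''(t)\,dt\ge\psi''(0)\int_0^1(1-t)e^{-\omega t}dt\ge\frac{\psi''(0)}{2+\omega}.$$
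Use $\omega\le2\|W-W_*\|$ and average over $i$. ∎

**Lemma B.3 (One example).** Let $0<h<\eta_{\rm lin}$. From every starting point, the iteration $f\mapsto f-h(\mathrm{softmax}(f)-q_i)$ satisfies $\mathrm{softmax}(f)\to q_i$.

*Proof.* Take $y_i=1$ and denote the next iterate by a prime. Write
$$p=\mathrm{softmax}(f),\quad P=1-p_1,\quad O=\frac P{1-P},\quad \beta=\frac K{K-1},\quad a=h\beta\varepsilon.$$
Then $a<2/(1-\varepsilon)<2.36$. For $k\ge2$, one step changes $\ln(p_k/p_1)$ by $a-hP-hp_k$. Thus
$$Oe^{a-2hP}\le O'\le Oe^{a-hP}.\tag{1}$$
So $\ln O$ has bounded increments, increases when $P<\beta\varepsilon/2$, and decreases when $P>\beta\varepsilon$. It therefore stays bounded.

If $hP\le a$, then (1) gives $hP'\le hPe^{a-hP}\le e^{a-1}<3.9$. If $hP>a$, then $P'<P$, and $O$ shrinks by a fixed factor while $hP>3.9$. Hence $hP\le3.9$ from some time on.

For $j,k\ge2$, the quantity $\delta_{jk}=\ln(p_j/p_k)$ satisfies $\delta_{jk}'=\delta_{jk}-h(p_j-p_k)$. The difference $p_j-p_k$ has the sign of $\delta_{jk}$, and $|p_j-p_k|\le|\delta_{jk}|P/2$. When $hP\le3.9$, it follows that $|\delta'_{jk}|<|\delta_{jk}|$ unless $\delta_{jk}=0$.

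The orbit is therefore bounded, and the iteration maps its compact limit set $\Omega$ onto itself. Each $|\delta_{jk}|$ is constant on $\Omega$, so it is zero there. On $\Omega$ the iteration reduces to
$$\mathrm{logit}\,P'=\mathrm{logit}\,P-h\beta(P-\varepsilon).$$
If $P\ne\varepsilon$, this step moves $P$ toward $\varepsilon$. Suppose it reached or passed $2\varepsilon-P$. Since $t\mapsto1/(t(1-t))$ is convex, we would get
$$h\beta|P-\varepsilon|\ge|\mathrm{logit}\,P-\mathrm{logit}(2\varepsilon-P)|\ge\frac{2|P-\varepsilon|}{\varepsilon(1-\varepsilon)},$$
contradicting $h<\eta_{\rm lin}$. So $|P'-\varepsilon|<|P-\varepsilon|$. A maximizer of $|P-\varepsilon|$ over $\Omega$ has a preimage in $\Omega$, so the maximum is zero. ∎

### B.2 Proof of Theorem 2.2

Since $q_i=p_i(W_*)$,
$$\langle\nabla L(W),W-W_*\rangle=\frac1n\sum_i\langle p_i-q_i,\ln p_i-\ln q_i\rangle=L(W)+\frac1n\sum_i\mathrm{KL}(p_i\|q_i).\tag{2}$$
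We also have $\|\nabla L\|^2\le\lambda_{\max}\frac1n\sum_i\|p_i-q_i\|^2$. Independence within the minibatch and Lemma B.1 give
$$\eta^2\,\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le\frac{\eta\bar\eta}n\sum_i\|p_i-q_i\|^2\le\frac{2\eta}n\sum_i\mathrm{KL}(p_i\|q_i).$$
Expanding $D_{t+1}$ and using (2) proves the drift inequality.

Let $r=\eta\varepsilon\lambda_{\min}/(K(1+\sqrt{D_0/\delta}))$, and stop the process $e^{rt}D_t$ when it first exceeds $D_0/\delta$. By Lemma B.2, the stopped process is a nonnegative supermartingale. By Ville's maximal inequality, it is stopped with probability at most $\delta$. ∎

### B.3 Proof of Proposition 2.3

Let $G=\frac1n\sum_i(1-p_{i,y_i})$. We have $W_*x_i=m_*(e_{y_i}-\mathbf 1/K)$, so $\langle\nabla L,W_*\rangle=m_*(\varepsilon-G)$. The total variation distance between $p_i$ and $q_i$ is at most $\min\{1,\,1-p_{i,y_i}+\varepsilon\}$. Hence $\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le2(G+\varepsilon)$. Together with (2), this yields
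$$\mathbb E[\|W_{t+1}-U\|^2\mid\mathcal F_t]\le\|W_t-U\|^2-2\eta L(W_t)+4\eta^2\varepsilon.$$
Summing proves part 1.

The same calculation applies to GD, so $L(W_{t_0})\le3\eta\varepsilon$ for some $t_0$ in the stated range. Since $\mathrm{kl}(\varepsilon\|P)\ge(\sqrt P-\sqrt\varepsilon)^2\ge P/2-\varepsilon$, we have $G\le2L+2\varepsilon$. Bounding each softmax Hessian by its trace gives $\|\nabla^2L\|_{\rm op}\le2G$. On $\{L\le4\eta\varepsilon\}$ we thus have
$$\eta\|\nabla^2L\|_{\rm op}\le16\eta^2\varepsilon+4\eta\varepsilon\le1.$$

Consider a GD segment starting in $\{L\le3\eta\varepsilon\}$. While it remains in $\{L\le4\eta\varepsilon\}$, the loss does not exceed its initial value, so the segment never leaves that set. Therefore $L(W_{t+1})\le L(W_t)-\frac\eta2\|\nabla L(W_t)\|^2$ for $t\ge t_0$. With (2), this gives $D_{t+1}\le D_t-2\eta L(W_{t+1})$. Summing and using monotonicity proves part 2. ∎

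### B.4 Proof of Theorem 2.4

**Absorption.** Near $W_*$, every minibatch Hessian lies between $0$ and $(2/\eta)I$. Every update map is therefore nonexpansive there, and it fixes $W_*$. So all sufficiently small balls around $W_*$ are absorbing.

**Accessibility.** Let $T_i$ be the update for a minibatch of $b$ copies of example $i$. It moves $W$ orthogonally to the affine space $A_i=\{W\in\mathcal V:Wx_i=W_*x_i\}$. By Lemma B.3 with $h=\eta\|x_i\|^2$, the iterates $T_i^kW$ converge to the orthogonal projection of $W$ onto $A_i$.

The closure of the set reachable from $W$ is invariant under each $T_i$, and hence under each of these projections. Cyclic projections onto affine subspaces with a common point converge to a point of their intersection (Halperin, 1962). Here the intersection is $\{W_*\}$. So every ball around $W_*$ is reachable from every $W$.

**Recurrence.** By (2), $\mathbb E[D_{t+1}\mid\mathcal F_t]\le D_t-2\eta L(W_t)+2\eta^2$. The drift is at most $-2\eta^2$ outside $\mathcal C=\{L\le2\eta\}$, so $\mathcal C$ is visited infinitely often almost surely. It is compact by Lemma B.2.

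Fix an open ball around $W_*$. By continuity and compactness, there is an $N$ such that the ball is reachable within $N$ steps from every point of $\mathcal C$. Each such attempt succeeds with probability at least $n^{-bN}$, so the ball is hit almost surely. Absorption now proves part 1.

**Instability.** Let $w$ be the difference of the two rows of $W$, and let $z=y_i\langle w-w_*,x_i\rangle$. Put
$$s(z)=\sigma(-m_*-z)-\varepsilon,\qquad\sigma(t)=1/(1+e^{-t}).\tag{3}$$
The update is $w'=w+2\eta s(z)y_ix_i$. It changes $\|w-w_*\|^2$ by $4\eta s(z)(z+\eta s(z))$. Since $s'(0)=-1/\eta_{\rm lin}$, this is nonnegative for small $z$. Convergence thus requires hitting $w_*$ exactly.

Each update map has a nonzero Jacobian determinant almost everywhere, so preimages of null sets are null. There are countably many finite sample sequences, which proves part 2. ∎

## C Proofs for the Metastable Regime

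### C.1 Notation

We treat Theorems 2.5 and 2.6 together. Let $1/\nu$ be an integer dividing $n$, and take
$$x_i=(\sqrt\nu\,y_i,\ \xi_i)/\sqrt d,$$
where $\xi_i$ is spherical as before for $i\le\nu n$ and is zero otherwise. Theorem 2.5 is the case $\nu=1$.

Write the difference of the rows of $W$ as $\sqrt d\,(m/\sqrt\nu,\,v)$, and set
$$h=2\eta/b,\qquad\zeta_i=y_i\xi_i,\qquad u_i=\langle v,\zeta_i\rangle,\qquad R=\|v\|^2.$$
Example $i$ has margin $m+u_i$ and residual $s_i=\sigma(-m-u_i)-\varepsilon$. The solution is $(m,v)=(m_*,0)$, and SGD reads
$$m'=m+\frac{\nu h}d\sum_{i\in\mathcal B}s_i,\qquad v'=v+\frac hd\sum_{i\in\mathcal B}s_i\zeta_i.\tag{4}$$

For $Z\sim\mathcal N(0,1)$, define
$$P=\sigma(-m+\sqrt RZ),\qquad F=\mathbb EP,\qquad\theta=\mathbb E[P(1-P)]/F.$$
The limiting dynamics will be
$$\dot m=\nu F+(1-\nu)\sigma(-m)-\varepsilon,\qquad\dot R=B,\tag{5}$$
where
$$B=h\,\mathbb E(P-\varepsilon)^2-2R\theta F=F\big[h(1-\theta-2\varepsilon)-2R\theta\big]+h\varepsilon^2.\tag{6}$$
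This vector field is locally Lipschitz on $\{R\ge0\}$, because $\partial_R\mathbb E\psi(\sqrt RZ)=\frac12\mathbb E\psi''(\sqrt RZ)$. The half-plane is forward invariant, since $B\ge0$ at $R=0$. Below, $C$ and $c$ may depend on $\varepsilon,\eta,b$, but not on $n$ or $d$.

### C.2 Preparatory Lemmas

Call the dataset *$\delta$-Gaussian* if, for every unit vector $e$, the empirical law of $(\langle e,\zeta_i\rangle)_{i\le\nu n}$ is within $\delta$ of $\mathcal N(0,1)$ in both the Kolmogorov and the 2-Wasserstein distance.

**Lemma C.1.** For each $\delta>0$ there is a $C$ such that, if $d\ge C$ and $\nu n\ge Cd$, the dataset is $\delta$-Gaussian with probability at least $1-e^{-d}$.

*Proof.* With this probability, empirical and true halfspace probabilities differ uniformly by $O(\sqrt{d/(\nu n)})$. The empirical second-moment matrix is within the same distance of $I$ in operator norm. These are the standard VC and sub-Gaussian covariance bounds (Vershynin, 2018, Sections 8.3 and 4.6).

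A coordinate of $\zeta_i$ converges in law to $\mathcal N(0,1)$ as $d\to\infty$. This gives the Kolmogorov bound. The Wasserstein bound follows because weak convergence together with convergence of second moments implies 2-Wasserstein convergence. ∎

**Lemma C.2 (Tracking).** Fix a compact set of states $(m,R)$, a horizon $\tau$ and a tolerance $\beta>0$. Let $\alpha=\nu bh/d$. There are $\delta,c>0$ such that the following holds for large $d$ on every $\delta$-Gaussian dataset. Start SGD from any weights whose state lies in the compact set. Then, with probability at least $1-e^{-c\sqrt d}$, the state $(m_t,R_t)$ is within $\beta$ of the solution of (5) at time $\alpha t$, for all $t\le\tau/\alpha$.

*Proof.* Stop the process when it leaves a compact neighborhood of the relevant ODE trajectories. Let $\widehat{\mathbb E}$ denote the average over $i\le\nu n$. By (4), the conditional mean increments are
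$$\mathbb E\Delta m=\alpha\big[\nu\widehat{\mathbb E}s+(1-\nu)(\sigma(-m)-\varepsilon)\big],$$
$$\mathbb E\Delta R=\alpha\Big[2\widehat{\mathbb E}(us)+h\tfrac{d-1}d\widehat{\mathbb E}s^2+\tfrac{\nu h(b-1)}d\|\widehat{\mathbb E}(s\zeta)\|^2\Big].$$
The last norm is at most $1+\delta$.

Couple $u$ with $-\sqrt RZ$ at $L^2$ distance at most $\delta\sqrt R$. The residual is bounded and Lipschitz, so by Cauchy–Schwarz each of $\widehat{\mathbb E}s$, $\widehat{\mathbb E}s^2$ and $\widehat{\mathbb E}(us)$ changes by at most $C\delta$. Gaussian integration by parts gives $\mathbb E[-\sqrt RZ(P-\varepsilon)]=-R\theta F$. The mean increment is therefore $\alpha$ times the vector field (5), up to an error $C\alpha(\delta+1/d)$.

Since $|u_i|\le\sqrt{Rd}$ and $\widehat{\mathbb E}u^2\le C$, the increments are bounded by $C/\sqrt d$ and have conditional second moment at most $C/d^2$. By Freedman's inequality (1975), their martingale part exceeds a fixed $\beta'>0$ within $\tau/\alpha$ steps with probability at most
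$$4\exp\Big(-\frac{\beta'^2}{C/d+C\beta'/\sqrt d}\Big).$$
Otherwise, Grönwall's inequality bounds the tracking error by $C(\beta'+\delta+1/d)$. Choose $\beta'$ and $\delta$ small. ∎

**Lemma C.3.** Let $H=(m-m_*)^2/\nu+R$. There is an $H_1>m_*^2/\nu$ such that $\dot H<0$ whenever $H\ge H_1$.

*Proof.* Put $z=m-m_*-\sqrt RZ$, and let $s$ be as in (3). The examples with $\xi_i=0$ contribute a nonpositive term to $\dot H$, so $\dot H\le2\mathbb E[zs(z)]+h$. We have $zs(z)\le-\frac\varepsilon2(|z|-1)$, and $\mathbb E|z|\to\infty$ as $H\to\infty$. ∎

Let $Q$ be the probability measure with density $P/F$ with respect to the law of $Z$. Then
$$\mathbb E_QP=1-\theta,\qquad z_0:=\mathbb E_QZ=\sqrt R\,\theta.$$

**Lemma C.4.** Let $R>0$.

(a) If $m\le R/2$, then $\theta\le1/2$ and $\mathbb P(P>1/2)\ge F/2$.

(b) $F\le e^{-\lambda m+\lambda^2R/2}$ for every $\lambda\in[0,1]$.

(c) $R\theta\le m_++3\sqrt R$.

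(d) $Q(Z\ge z_0+t)\le e^{-t^2/2}$ for $t\ge0$.

The bound $\theta\le1/2$ also holds when $R=0$ and $m\le0$.

*Proof.* (a) Under $Q$, the logit $f=-m+\sqrt RZ$ has density proportional to
$$e^{(1/2-m/R)f}\cdot\frac{e^{-f^2/(2R)}}{\cosh(f/2)}.$$
This is a nondecreasing function times an even one. Hence $\mathbb E_Q\sigma(f)\ge1/2$ and $Q(f>0)\ge1/2$. Also $\mathbb P(f>0)\ge F\,Q(f>0)$. When $R=0$, simply $\theta=\sigma(m)$.

(b) Use $\sigma(f)\le e^{\lambda f}$.

(c) By Jensen's inequality, $e^{z_0^2}\le\mathbb E_Qe^{z_0Z}\le e^{z_0^2/2}/F$. With $t=m_+/\sqrt R$,
$$F\ge\tfrac12\mathbb P(t\le Z\le t+1)\ge\frac{e^{-(t+1)^2/2}}{2\sqrt{2\pi}}.$$
Thus $z_0^2\le2\ln(1/F)\le(t+3)^2$.

(d) As a function of $m$, $F$ is a convolution of log-concave functions. It is therefore log-concave, with $\partial_m\ln F=-\theta$. It follows that
$$\mathbb E_Qe^{\lambda Z}=e^{\lambda^2/2}\,\frac{F(m-\lambda\sqrt R)}{F(m)}\le e^{\lambda^2/2+\lambda z_0}.$$
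Apply the Chernoff bound. ∎

### C.3 Proof of Theorem 2.5, Part 1

Here $\nu=1$ and $h\le(16-2\rho)\Lambda$. The notation $o(1)$ refers to $\varepsilon\to0$.

**There is no equilibrium with $R>0$.** At such a point, $F=\varepsilon$ and $h\operatorname{Var}P=2R\theta\varepsilon$. Since $\operatorname{Var}P\le\mathbb EP^2=(1-\theta)\varepsilon$,
$$h\ge\frac{2R\theta}{1-\theta}=\frac{2z_0^2}{\theta(1-\theta)}\ge8z_0^2.\tag{7}$$
The Gaussian Poincaré inequality gives $\operatorname{Var}P\le R\,\mathbb EP^2$, so also $h\ge2\theta/(1-\theta)$. Thus $\mathbb E_QP=1-\theta\ge2p$, where $p=1/(16\Lambda+2)$. This implies $Q(P\ge p)\ge p$.

Write $\{P\ge p\}=\{Z\ge z_1\}$. Markov's inequality gives $\mathbb P(Z\ge z_1)\le\varepsilon/p$, and hence $z_1\ge(1-o(1))\sqrt{2\Lambda}$. By Lemma C.4(d),
$$z_0\ge z_1-\sqrt{2\ln(1/p)}\ge(1-o(1))\sqrt{2\Lambda}.$$
Now (7) gives $h\ge(16-o(1))\Lambda$, a contradiction.

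**The ODE approaches the solution.** The only equilibrium with $R=0$ is $(m_*,0)$. The trajectory from the origin is bounded by Lemma C.3. By the Poincaré–Bendixson theorem, its limit set either contains an equilibrium or is a periodic orbit. A periodic orbit would enclose an equilibrium with $R>0$. Hence the trajectory comes arbitrarily close to $(m_*,0)$.

**SGD contracts near the solution.** Let $z_i=m-m_*+u_i$. By (4), for large $d$,
$$\mathbb E\Delta H\le\alpha\,\widehat{\mathbb E}\big[2zs(z)+2hs(z)^2\big].$$
Put $\mu=\varepsilon(1-\varepsilon)=-s'(0)$. For small $\varepsilon$ we have $h\mu\le1/4$. The bracket is then at most $-\mu z^2$ near zero, and it is at most $hz^2/8$ everywhere. So it is bounded by $-\mu z^2+C(|z|-r)_+^2$ for some $r>0$.

Couple $z$ with $z'\sim\mathcal N(m-m_*,R)$ at $L^2$ distance at most $\delta\sqrt H$. We have $\|z'\|_2=\sqrt H$ and $\|(|z'|-r)_+\|_2\le CH$. Therefore
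$$\mathbb E\Delta H\le\alpha\big[-\mu(1-\delta)^2H+C(\delta\sqrt H+CH)^2\big]\le-\alpha\mu H/2,$$
provided that $\delta$ is small and $H\le H_*$, for a constant $H_*>0$ that does not depend on $\delta$.

By the previous step and Lemmas C.1 and C.2, with probability at least $0.995$ we have $H\le H_*/200$ at a fixed time $t_0\le Cd$, and $H\le C$ before it. The supermartingale argument of Section B.2 then gives $H_t\le H_*e^{-\alpha\mu(t-t_0)/2}$ for all $t\ge t_0$, with conditional probability at least $0.995$. Finally, $L\le\frac18\widehat{\mathbb E}z^2\le H$. ∎

### C.4 Proofs of Theorem 2.5, Part 2, and Theorem 2.6

Both proofs construct a region that the ODE enters and cannot leave.

**Lemma C.5 (Trap).** Suppose that $\bar R,\kappa>0$ and $\kappa'\ge0$ satisfy:

(i) $B>2F/\kappa$ whenever $0\le R\le\bar R$ and $m\le\kappa R$;

(ii) $\dot m<\kappa'\dot R$ whenever $R\ge\bar R$ and $m=\kappa\bar R+\kappa'(R-\bar R)$.

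Define
$$\mathcal T=\{R\ge\bar R,\quad m\le\kappa\bar R+\kappa'(R-\bar R),\quad H\le H_1\}.$$
For small $\delta$ and large $d$, the following holds on every $\delta$-Gaussian dataset. With probability at least $1-e^{-c\sqrt d}$, SGD from zero has state in $\mathcal T$ and training error at least $c$ at every $t\in[Cd,e^{c\sqrt d}]$.

*Proof.* By (i), (ii) and Lemma C.3, every active constraint on the boundary of $\mathcal T$ has a strictly inward derivative. Hence $\mathcal T$ is forward invariant. After one unit of time, the flow keeps it inside a fixed compact set $\mathcal T'\subset\operatorname{int}\mathcal T$.

Since $P\ge\sigma(-m)$ with probability at least $1/2$, we always have $\dot m\le2F$. In the region of (i), it follows that $\kappa\dot R>2F\ge\dot m$. The trajectory from the origin therefore keeps $m\le\kappa R$ until $R=\bar R$. It reaches this level in finite time, because $F$ is bounded below on $\{H\le H_1\}$. So it lies in $\mathcal T'$ from some time $\tau_0$ on.

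Apply Lemma C.2 with a tolerance smaller than the distance from $\mathcal T'$ to the complement of $\mathcal T$. Tracking from the origin puts SGD in $\mathcal T$ for all $t$ with $\alpha t\in[\tau_0,\tau_0+2]$. Tracking from any time at which SGD is in $\mathcal T$ puts it there again $\lceil1/\alpha\rceil$ steps later. Induction and a union bound over starting times prove the first claim, after decreasing $c$.

The training error is at least $\nu(\mathbb P(Z>m/\sqrt R)-\delta)$. For small $\delta$, this is bounded below by a positive constant on the compact set $\mathcal T$. ∎

**Proof of Theorem 2.5, part 2.** Here $\nu=1$ and $h\ge(16+2\rho)\Lambda$. Take
$$\bar R=8\Lambda+16\ln\Lambda,\qquad\kappa=1/2,\qquad\kappa'=1/4.$$
In the region of (i), Lemma C.4(a) and (6) give $B/F\ge h(\frac12-2\varepsilon)-\bar R$. This exceeds $4$ for small $\varepsilon$.

On the ray in (ii), we have $m=(R+\bar R)/4\le R/2$, so $\theta\le1/2$ and $B\ge-RF$. Lemma C.4(b) with $\lambda=m/R$ gives
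$$\dot m-\tfrac14\dot R\le\Big(1+\frac R4\Big)F-\varepsilon\le\frac\varepsilon{\Lambda^2}\Big(1+\frac R4\Big)e^{-(R-\bar R)^2/(32R)}-\varepsilon.$$
The factor multiplying $\varepsilon/\Lambda^2$ is at most $1+\bar R/2$ when $R\le2\bar R$. Otherwise it is at most $(1+R/4)e^{-R/128}\le13$. Both bounds are below $\Lambda^2$ for small $\varepsilon$. So (ii) holds, and Lemmas C.1 and C.5 apply.

It remains to bound the average error. On $\mathcal T$ we have $m\le R/2$, so $\mathbb P(Z>m/\sqrt R)\ge F/2$ by Lemma C.4(a). Since $\dot m=F-\varepsilon$ and $m$ is bounded on $\mathcal T$, there is a $\tau$ such that $F$ averages at least $0.9\varepsilon$ over every interval of length at least $\tau$.

Apply Lemma C.2 from every starting time, with horizon $3\tau$ and with small tolerance and $\delta$. The training error then averages at least $\varepsilon/3$ over every window of between $\tau/\alpha$ and $3\tau/\alpha$ steps. Longer windows split into such windows. ∎

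**Proof of Theorem 2.6.** Here $h\ge(2+2\rho)\Lambda$. Take
$$\nu=1/\lceil4/\varepsilon\rceil,\qquad M=\ln(4/\varepsilon),\qquad\bar R=M^{4/3},\qquad\kappa=M^{-1/3},\qquad\kappa'=0.$$
The ray in (ii) is $m=M$. On it, $\dot m\le\nu+e^{-M}-\varepsilon\le-\varepsilon/2$.

For (i), let $m\le\kappa R$ and let $\varepsilon$ be small. If $R\le M/2$, Lemma C.4(a) gives
$$B/F\ge h(\tfrac12-2\varepsilon)-M/2\ge M/3.$$
If $M/2\le R\le\bar R$, Lemma C.4(c) gives $\theta=o(1)$ and $R\theta\le M+3M^{2/3}$. Hence
$$B/F\ge(1-o(1))h-(2+o(1))M\ge\rho\Lambda.$$
Both bounds exceed $2/\kappa=2M^{1/3}$, so (i) holds.

Lemma C.1 supplies a $\delta$-Gaussian dataset with $n\le Cd$. For it, $\|(d/\nu)\Sigma-I\|_{\rm op}=O(\delta)$ and $\|W_*\|^2=dm_*^2/(2\nu)$. Lemma C.5 completes the proof. ∎

### C.5 Proof of Theorem 2.7

We make a mistake travel around a cycle of examples. Index the examples by $\mathbb Z_n$. Choose the vectors $y_ix_i$ to have unit norm, inner product $-1/8$ between neighbors, and inner product zero otherwise. The Gram eigenvalues then lie in $[3/4,5/4]$.

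With $h=2\eta$, write $w=w_*+h\sum_ia_iy_ix_i$. Example $i$ has margin $m_*+hu_i$, where now
$$u_i=a_i-(a_{i-1}+a_{i+1})/8.$$
Sampling $i$ adds $s(hu_i)$ to $a_i$. We have $h\varepsilon\le1$, and taking $C$ large makes $h/\Lambda$ large and $\varepsilon$ small. This gives two rules.

* If $u_i\ge0$, then $a_i$ decreases by at most $\min\{\varepsilon,u_i\}$. It decreases by at least $\varepsilon/2$ when $u_i\ge0.001$.
* If $u_i\le-0.01$, then example $i$ is misclassified, and $a_i$ increases by an amount in $[0.99,1]$.

Initialize $a_i=2^{i-n}$ for $1\le i\le n$. Introduce a pointer $k$ that starts at $1$ and advances by one whenever example $k$ is sampled. We maintain the invariant
$$0\le a_i\le1.1\ \text{ for all }i,\qquad u_i\ge0\ \text{ for }i\ne k,\qquad a_{k-1}\ge0.9,\qquad a_k\le0.1.$$
It holds initially, and it implies $u_k\le-0.01$.

By the first rule, sampling $i\ne k$ preserves the first two conditions. Sampling $k$ brings $a_k$ into $[0.99,1.1]$ and leaves $u_{k-1},u_k\ge0.9-0.275>0$. So the first two conditions also hold for the new pointer.

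The third condition can fail only if $k-1$ is sampled more than $0.09/\varepsilon$ times while the pointer waits at $k$. This has probability at most $2^{-0.09/\varepsilon}$ per move.

The fourth condition holds during the first $n/2+3$ moves by the initialization. For later arrivals at $k$, consider two consecutive stretches of $\lfloor n/4\rfloor$ moves, ending when the pointer arrives at $k-2$. During both, $a_{k-1},a_k,a_{k+1}$ are nonincreasing.

If each of $k\pm1$ is sampled at least $3/\varepsilon$ times in the first stretch, the first rule forces $a_{k\pm1}\le0.276$. If $k$ is then sampled at least $3/\varepsilon$ times in the second, it forces $a_k\le0.07$. Each of these three counts is a sum of $\lfloor n/4\rfloor$ independent geometric variables of mean one. It falls below $3/\varepsilon$ with probability at most $e^{-c'n}$, for an absolute $c'>0$.

A union bound over the first $e^{cn}$ moves proves the theorem. ∎

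## D Proof for Neural Networks

**Proof of Theorem 3.1.** The vector $v=(V_1-V_2)/\sqrt d$ follows the second update in (4). Here $\zeta=y\xi$ is standard Gaussian and independent of $(x,y)$. Given $(x,y)$ and the past, the network contributes some fixed margin $m\in\mathbb R$.

The component of $\zeta$ orthogonal to $v$ is independent of the residual, and the cross terms within a minibatch have nonnegative mean. Hence
$$\mathbb E[\Delta R\mid\mathcal F_t]\ge\frac{bh}d\inf_mB'(m,R),$$
where $B'$ is (6) with $h$ replaced by $h'=h(1-1/d)$. For large $d$, we have $h'\ge150\Lambda$.

Let $\bar R=16\Lambda+24$. For $R\in[\bar R,\bar R+2]$, we have $R\le30\Lambda\le h'/5$. There are two cases.

* If $m\le R/2$, then $\theta\le1/2$, and (6) gives $B'\ge h'\varepsilon^2$.
* If $m>R/2$, then Lemma C.4(b) gives $F\le e^{-R/8}\le\varepsilon^2/20$. So $B'\ge h'\varepsilon^2-F(2\varepsilon h'+2R)\ge h'\varepsilon^2/2$.

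In this range of $R$, the variable $d\,\Delta R$ thus has mean at least $c$, and it has sub-exponential norm at most $C$. Therefore $\mathbb E[e^{-\lambda d\Delta R}\mid\mathcal F_t]\le1$ for some constant $\lambda>0$.

Let $Y_t=e^{-\lambda d(R_t-\bar R)}$. When $R_t>\bar R+2$, the bound $d\,\Delta R\ge-2h\sum_{i\in\mathcal B}|u_i|$ gives, for large $d$,
$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le2^be^{-\lambda d(R_t-\bar R)+2b\lambda^2h^2R_t}\le e^{-\lambda d}.$$
So $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+e^{-\lambda d}$ whenever $R_t\ge\bar R$. Also $Y_0\le e^{-\lambda d}$. By optional stopping, $R_t$ falls below $\bar R$ within $T$ steps with probability at most $(T+1)e^{-\lambda d}$.

Finally, for every $R\ge\bar R$ and every $m$, the same two cases give
$$\mathbb E(P-\varepsilon)^2=(1-\theta-2\varepsilon)F+\varepsilon^2\ge\varepsilon^2/2.$$
By Pinsker's inequality, the population loss is at least $\varepsilon^2$. ∎
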